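# Weighted Thompson Sampling Saves Between a Third and a Half of an Experiment per Frequency in $\mathcal H_\infty$-Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Weighted Thompson Sampling (WTS) searches for the peak gain of a linear system by dividing the input power according to the posterior distribution of the peak frequency. It has been observed to incur less regret than Thompson Sampling (TS), but for known noise variance the available theory does not separate the two. We prove that the difference between their expected regrets converges, and we find its limit. With the exact posterior, WTS saves more than $1/3$ and less than $1/2$ of an experiment at every suboptimal frequency, whatever the noise level, the prior variance or the size of the grid. Both constants are sharp. We also show that, on logarithmic average over the horizon, WTS is optimal among all strategies whose expected power profile equals the posterior, and that none of them loses more than half an experiment per frequency.

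## I. INTRODUCTION

To estimate the $\mathcal H_\infty$ norm of a system without a model, one has to locate the frequency at which its gain is largest. Müller, Valenzuela, Proutiere and Rojas [1] posed this search as a bandit problem in which one experiment may excite several frequencies, each being measured with a precision proportional to its power. Thompson Sampling (TS) [2] draws one frequency from the posterior distribution of the peak. The algorithm of [1], Weighted Thompson Sampling (WTS), uses that distribution itself as the input spectrum. In the simulations of [1], WTS has the smaller regret.

First-order asymptotics in the style of Lai and Robbins [3] cannot explain this observation. Müller and Rojas [4], [5] showed that spreading the power improves the optimal coefficient of $\log T$ when the noise variances are unknown. When the variance is known, as in [1], the coefficient is the same with and without spreading. We therefore ask whether the advantage of WTS is real, whether it lasts, and how large it is.

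Our main result is that the advantage converges to a positive constant, which lies between one third and one half of an experiment per suboptimal frequency. The same formula gives the cost of approximating the posterior probabilities by finitely many Monte Carlo samples. We then compare WTS with every other way of turning these probabilities into an unbiased power profile.

The closest earlier work concerns TS alone. Fan and Glynn [6] proved a central limit theorem for its regret, and Han [7] described its pull counts to first order for general sampling distributions. Almost sure expansions and limit laws for Bernoulli arms are given in [8]. Kuang and Wager [9] obtained diffusion limits when the gaps shrink with the horizon. These results do not compare the expected regrets of randomized and weighted allocation at constant order.

Several of our tools are borrowed. As in [6], [7], we study the time needed to allocate a given power to an arm. Lemma 1 adapts an argument of Agrawal and Goyal [10]. The passage from such times to expected allocations follows the pattern of nonlinear renewal theory [11], and expected logarithms of exponential functionals play a similar role in change detection [12]. The sharp constants come from a variational formula for the difference between the two algorithms.

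Section II sets up the problem, Section III compares WTS with TS, and Section IV treats general strategies. An example and conclusions follow in Sections V and VI. Proofs are collected in the Appendix.

### A. Notation

We write $\mathcal N_{\mathbb C}(\mu,v\mathbf I)$ for the complex Gaussian law with mean $\mu$ and independent real and imaginary parts of variance $v$. Euler's constant is $\gamma$, the imaginary unit is $\mathrm i$, and $x^+:=\max(x,0)$. The letters $c,C$ denote positive constants that may depend on the parameters of the problem and may change from line to line.

## II. PROBLEM STATEMENT

### A. Problem set-up

Let $\mu_k=G(e^{\mathrm i\omega_k})$, $k=1,\dots,K$, be the unknown frequency response on a grid. We label the peak frequency by $1$ and assume throughout that
$$\beta:=|\mu_1|>|\mu_k|>0,\qquad k=2,\dots,K.$$
At experiment $t$, a strategy selects a power profile $p^t$ in the simplex, possibly at random, on the basis of the history $\mathcal F_t$. For each $k$ with $p_k^t>0$ it observes, independently,
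$$X_k^t\sim\mathcal N_{\mathbb C}\big(\mu_k,\sigma^2\mathbf I/(2p_k^t)\big),$$
where $\sigma$ is known. With $N_k(t):=\sum_{u\le t}p_k^u$, the regret of [1] is
$$\mathcal R^\pi(T)=\sum_{k\ge2}(\beta^2-|\mu_k|^2)\,\mathbb E^\pi\{N_k(T)\}.$$

Fix $a>0$ and $\kappa\in(0,1]$. Given $\mathcal F_t$, let $z_1,\dots,z_K$ be independent, with
$$z_k\sim\mathcal N_{\mathbb C}\left(\frac{\sum_{u<t}p_k^uX_k^u}{N_k(t-1)+a},\ \frac{\sigma^2\mathbf I}{2\kappa\,(N_k(t-1)+a)}\right),\tag{1}$$
and let $\rho_k^t$ be the probability that $|z_k|$ is the largest modulus. For $\kappa=1$, (1) is the exact posterior under a centred Gaussian prior. Equation (4) of [1], read literally, has twice this variance, and is the case $\kappa=1/2$.

For $M\in\mathbb N$, the strategy $\mathrm{WTS}_M$ draws $M$ independent indices from $\rho^t$ and takes their empirical distribution as $p^t$. This is Algorithm 2 of [1], and $\mathrm{WTS}_1$ is TS. We write WTS, or $M=\infty$, for the choice $p^t=\rho^t$. All these strategies are *probability matching*, meaning that
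$$\mathbb E\{p^t\mid\mathcal F_t\}=\rho^t\quad\text{for all }t.\tag{2}$$

### B. Objective

We wish to determine $\mathcal R^{\rm TS}(T)-\mathcal R^{\rm WTS}(T)$ up to $o(1)$, and to decide whether another strategy satisfying (2) improves on WTS.

## III. THE ADVANTAGE OF WEIGHTED THOMPSON SAMPLING

### A. The Limiting Regret Difference

For $\nu>0$, let $Z$ be a Brownian motion with drift $\nu$ and variance $2\kappa\nu$ per unit time. Let $E_0,E_1,\dots$ be independent unit exponentials, independent of $Z$. Define
$$A_M:=\frac1M\sum_{i\ge0}E_ie^{-Z(i/M)},\qquad A_\infty:=\int_0^\infty e^{-Z(s)}ds,$$
and the *saving function*
$$S_\kappa(\nu):=\frac12-\frac{\mathbb E\{\log A_1\}-\mathbb E\{\log A_\infty\}}{\nu}.\tag{3}$$
Dufresne's identity [13] states that $1/(\kappa\nu A_\infty)$ has the gamma law with shape $1/\kappa$ and unit scale. For finite $M$ and $0<p<1$, we have $A_M\ge E_0/M$ and $\mathbb E\{A_M^p\}<\infty$, since $\mathbb E\{e^{-pZ(s)}\}=e^{-\nu sp(1-\kappa p)}$. Hence every $\log A_M$ is integrable.

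**Theorem 1** *Let $\nu_k:=\kappa(\beta-|\mu_k|)^2/\sigma^2$. For every $M\in\mathbb N$ and $k\ge2$,*
$$\lim_{T\to\infty}\Big(\mathbb E^{\mathrm{WTS}_M}\{N_k(T)\}-\mathbb E^{\rm WTS}\{N_k(T)\}\Big)=\frac1M\,S_\kappa\Big(\frac{\nu_k}M\Big)>0 .$$
*In particular,*
$$\lim_{T\to\infty}\big(\mathcal R^{\rm TS}(T)-\mathcal R^{\rm WTS}(T)\big)=\sum_{k\ge2}(\beta^2-|\mu_k|^2)\,S_\kappa(\nu_k).$$

The saving at a frequency thus depends neither on the prior variance nor on the other suboptimal frequencies.

### B. Sharp Universal Bounds

**Theorem 2** *For every $\nu>0$,*
$$\frac13<S_1(\nu)<\frac12 .$$
*The bounds are approached as $\nu\to0$ and $\nu\to\infty$, respectively. More precisely,*
$$S_1(\nu)\le\frac13+\frac\nu{60},\qquad 0\le\frac12-\frac{\log\nu-2\gamma}{\nu}-S_1(\nu)\le\frac1{\nu(e^{\nu/4}-1)}.\tag{4}$$
*Moreover, $\nu S_1(\nu)$ is strictly increasing.*

The constant $1/2$ has a simple interpretation: at low noise, TS must round the power it needs up to a whole number of experiments. At high noise each frequency is excited many times, and one might expect the randomization to average out. Theorem 2 shows that a third of an experiment is still lost. Its last statement shows that, for $\kappa=1$, each additional Monte Carlo sample strictly reduces the limit in Theorem 1.

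## IV. OPTIMALITY AMONG PROBABILITY-MATCHING STRATEGIES

A strategy satisfying (2) may vary its randomization with time and with the data, so we compare strategies on average over the horizon. Let
$$\bar N_k^\pi(T):=\frac1{\log T}\int_1^T\mathbb E^\pi\{N_k(\lfloor t\rfloor)\}\frac{dt}t .$$

**Theorem 3** *For every $\kappa\in(0,1]$, every probability-matching strategy $\pi$ and every $k\ge2$,*
$$0\le\liminf_{T\to\infty}\big(\bar N_k^\pi(T)-\bar N_k^{\rm WTS}(T)\big)\le\limsup_{T\to\infty}\big(\bar N_k^\pi(T)-\bar N_k^{\rm WTS}(T)\big)\le\frac12 .$$

Hence no such strategy beats the regret of WTS by a fixed margin at all large horizons. By Theorems 1 and 2, the constant $1/2$ cannot be lowered. Taking $\pi=\mathrm{TS}$ also gives $0<S_\kappa\le1/2$ for every $\kappa$. The lower bound $1/3$ is claimed only for $\kappa=1$.

## V. EXAMPLE

Take $K=100$, $\sigma=0.1$ and $M=1000$, as in [1], with the exact posterior. A frequency whose gain is $0.05$ below the peak has $\nu=0.25$, and (4) places its saving between $0.333$ and $0.338$. A gap of $0.5$ gives $\nu=25$ and a saving of $0.417$, to three decimals.

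For any frequency response satisfying our assumption, TS spends in the limit between $33$ and $49.5$ more experiments away from the peak than WTS does, in expectation. The Monte Carlo approximation costs less than $0.05$ experiments in total. These are limits for a fixed system, and no uniformity in $\mu$ or $\sigma$ is asserted.

## VI. CONCLUSIONS

The advantage of WTS observed in [1] persists for large horizons, and it is bounded. With the exact posterior it amounts to between a third and a half of an experiment per frequency. On logarithmic average, any further improvement requires a change in the expected input spectrum, since no other way of randomizing it does better.

## APPENDIX

### A. Preliminaries

We scale the outputs so that $\sigma=1$. In this subsection the strategy is any one satisfying (2).

Let $W_1,\dots,W_K$ be independent complex Brownian motions with $\mathbb E|W_j(s)|^2=s$, and realize the observations as
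$$p_j^tX_j^t=p_j^t\mu_j+W_j(N_j(t))-W_j(N_j(t-1)).$$
We add to $\mathcal F_t$ the paths $W_j$ on $[0,N_j(t-1)]$. By induction and the Markov property, their future increments are independent Brownian motions given $\mathcal F_t$ and $p^t$. Thus the observations have the right law, and (2) still holds.

After power $s$, the law (1) has centre $m_j(s):=(s\mu_j+W_j(s))/(s+a)$, and
$$\mathbb P\{|z_j-m_j(s)|>y\}=e^{-hy^2},\qquad h:=\kappa(s+a).\tag{5}$$
Let $q_j(s,x)$ be the probability that $|z_j|>x$ under this law.

**Lemma 1** *There is an integrable random variable $D\ge0$ such that $\sum_{u\le t}\rho_1^u\ge 3t/4-D$ for all $t$.*

*Proof:* Fix $x$ with $\max_{j\ge2}|\mu_j|<x<\beta$, and write $q_j=q_j(N_j(t-1),x)$. If $|z_1|$ is not the largest modulus, then either all moduli are at most $x$, or some $j\ge2$ wins with $|z_j|>x$. Since $\rho_1^t\ge q_1\prod_{j\ge2}(1-q_j)$,
$$1-\rho_1^t\le\rho_1^t\Big(\frac1{q_1}-1\Big)+\sum_{j\ge2}\min(\rho_j^t,q_j)\le\frac14+\sum_{j\ge1}\rho_j^tH_j(N_j(t-1)),$$
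where $H_1(s):=1/q_1(s,x)-1$ and $H_j(s):=\mathbf 1_{q_j(s,x)>1/(4K)}$ for $j\ge2$.

Take $D:=\sum_{t,j}\rho_j^tH_j(N_j(t-1))$. By (2), we may replace $\rho_j^t$ by $p_j^t$ in its expectation. With $s_i:=ia/2$, this gives
$$\mathbb E\{D\}\le(1+a/2)\sum_j\sum_{i\ge0}\mathbb E\Big\{\sup_{[s_i,s_{i+1}]}H_j\Big\}.$$
For $j\ge2$ the terms are $O(e^{-ci})$, by (5) and the reflection principle.

For $j=1$, choose coordinates in which $\mu_1=\beta$. Let $U_i$ be the supremum of $\sqrt h\,(x-\operatorname{Re}m_1(s))^+$ over $[s_i,s_{i+1}]$. The Gaussian tail lower bound for $\operatorname{Re}z_1$ gives $\sup H_1\le C(1+U_i)e^{U_i^2}$. As $\kappa\le1$, the reflection principle gives, for $v\ge0$,
$$\mathbb P\{U_i>v\}\le\exp\left(-\frac{\big[(v\sqrt{s_i+a}+(\beta-x)s_i-ax)^+\big]^2}{s_i+a/2}\right).$$
The coefficient of $v^2$ exceeds one, so every term of the series is finite. For large $i$ the bound is at most $e^{-v^2-v-ci}$, so the event $\{U_i>0\}$ contributes $O(e^{-ci})$.

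On $\{U_i=0\}$ we have $H_1\le1$. Moreover, outside an event of probability $O(e^{-ci})$, we have $\operatorname{Re}m_1\ge(\beta+x)/2$ on the whole interval, and then $H_1=O(e^{-ci})$ by (5). Hence the series converges. ∎

Fix $k\ge2$ from now on. Write $N=N_k$, $\rho^t=\rho_k^t$, $p^t=p^t_k$, $r=|\mu_k|$, $\Delta=\beta-r$ and $\nu=\kappa\Delta^2$. Let $W'$ and $W''$ be the real and imaginary parts of $W_k\bar\mu_k/r$, and set
$$\tau(s):=\min\{t:N(t)>s\},\qquad Z(s):=\nu s-2\kappa\Delta W'(s),$$
$$Y(s):=\kappa\frac{(\Delta s-W'(s))^2}{s}-\frac{\kappa\Delta}{r}\frac{W''(s)^2}{s}+\frac12\log(\nu s)+c_0,$$
where $c_0:=\kappa a(\beta^2-r^2)+\frac12\log(4\pi r/\beta)$. The process $Z$ has the law used in Section III.

For $\mathrm{WTS}_M$ with finite $M$, we generate the draws with exponential clocks $E_0,E_1,\dots$, independent of the Brownian motions. Each draw in experiment $t$ adds the hazard $-\log(1-\rho^t)$. Arm $k$ wins for the $(i+1)$-st time when the hazard accumulated since its $i$-th win exceeds $E_i$. The other draws are taken from the conditional law on the remaining arms. By lack of memory, this produces the correct law.

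For large real $n$, put $b:=n^{0.1}$ and $t_0:=\lceil e^{\sqrt n}\rceil$. Let $\mathcal G_n$ be the event on which the following hold.

- **(G1)** $D\le n/32$, and $|N_j(t)-\sum_{u\le t}\rho_j^u|\le t^{2/3}$ for all $j$ and all $t\ge n/4$.
- **(G2)** $|W_j(s)|\le\max(s,b)^{0.55}$ for all $j,s$, and $|W_k(s)-W_k(s')|\le n^{0.05}(|s-s'|^{1/2}+1/n)$ for $s,s'\le n+2$.
- **(G3)** For all integers $0\le i\le n$ and $t\ge\tau(i)$, with $\Sigma:=\sum_{\tau(i)<u\le t}\rho^u$, we have $\Sigma/2-b\le N(t)-N(\tau(i))\le2\Sigma+b$.
- **(G4)** If clocks are used, $n^{-4}\le E_i\le n$ for $i\le M(n+1)$.

The second part of (G1) is controlled by Azuma's inequality. For (G2), use the reflection principle and union bounds, over dyadic intervals and over a grid of mesh $n^{-2}$, respectively. For (G3), use Ville's inequality together with $\mathbb E\{e^{p^t}|\mathcal F_t\}\le e^{2\rho^t}$ and $\mathbb E\{e^{-p^t}|\mathcal F_t\}\le e^{-\rho^t/2}$. These failure probabilities decay faster than any power of $n$, and that of (G4) is $O(n^{-3})$. Hence
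$$\mathbb P\{\mathcal G_n^c\}\le\delta(n):=\mathbb P\{D>n/32\}+Cn^{-3}.\tag{6}$$
The function $\delta$ is decreasing and integrable at infinity, so $n\delta(n)\to0$.

**Lemma 2** *For large $n$, the following hold on $\mathcal G_n$, with deterministic implied constants.*

*(a) For $s,s'\in[b,n+2]$, we have $Y(s)=\nu s+O(s^{0.55})$ and*
$$|Y(s)-Y(s')-\nu(s-s')|\le\nu|s-s'|/2+O(b).$$
*On subintervals of $[n/2,n+2]$ of length $O(n^{0.3})$, the function $Y-Z$ varies by $O(n^{-1/4})$.*

*(b) $N_j(t_0)\ge b$ for every $j$, and $N(t_0)\le n/3$.*

*(c) If $t>t_0$ and $s=N(t-1)\le n+2$, then $\rho^t=e^{-Y(s)}(1+O(s^{-1/3}))$.*

*(d) $\log\tau(s)=Y(s)+O(b)$ for $s\in[n/2,n]$.*

*Proof:* (a) This follows from (G2) and the identity
$$Y(s)-Z(s)=\frac\kappa s\Big(W'(s)^2-\frac\Delta rW''(s)^2\Big)+\frac12\log(\nu s)+c_0.$$

(b) By (G2), all centres have modulus at most $b$. Arm $j$ wins if it alone has $|z_j|>2b$. By (5), this has probability at least $e^{-Cb^3}$ as long as $N_j\le b$. Since $t_0e^{-Cb^3}-t_0^{2/3}>b$, (G1) forces $N_j(t_0)\ge b$.

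Next, Lemma 1 and (G1) give $N_1(t)\ge t/2$ for $t\ge n/4$. After experiment $\tau(\lceil n/4\rceil)$, arms $1$ and $k$ have therefore both received power at least $n/8$. From then on $\rho^t\le e^{-cn}$, by (5) and (G2). Now (G3) yields $N(t_0)\le n/4+2+2t_0e^{-cn}+b\le n/3$.

(c) For $t>t_0$ we have $N_1(t-1)\ge t_0/2$. Thus $|z_1|$ is within $n^{-2}$ of $\beta$, except with probability at most $e^{-n^2}$. By (b), each arm other than $1$ and $k$ exceeds $\beta$ with probability at most $e^{-cb}$. Therefore
$$(1-Ke^{-cb})\,q_k(s,\beta+n^{-2})\le\rho^t\le q_k(s,\beta-n^{-2})+e^{-n^2}.\tag{7}$$
Put $m=|m_k(s)|=r+O(s^{-0.45})$. The density of $|z_k|$ is $2hy\,e^{-h(y^2+m^2)}I_0(2hym)$, where the Bessel function satisfies $I_0(u)=e^u(2\pi u)^{-1/2}(1+O(1/u))$. Laplace's method at the endpoint gives, uniformly for $x$ near $\beta$,
$$q_k(s,x)=\sqrt{\frac xm}\ \frac{e^{-h(x-m)^2}}{\sqrt{4\pi h}\,(x-m)}\,\big(1+O(1/s)\big).\tag{8}$$
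By (G2),
$$(s+a)m=sr+W'+\frac{W''^2}{2sr}+O(s^{-0.35}),$$
$$(s+a)m^2=(s-a)r^2+2rW'+\frac{W'^2+W''^2}s+O(s^{-0.45}).$$
Consequently,
$$h(\beta-m)^2=\kappa\frac{(\Delta s-W')^2}s-\frac{\kappa\Delta}r\frac{W''^2}s+\kappa a(\beta^2-r^2)+O(s^{-0.35}).$$
Together with (7) and (8), this proves (c).

(d) For $t_0<t\le\tau(s)$, parts (a) and (c) give $\rho^t\ge e^{-Y(s)-Cb}$. By (G3) with $i=0$, these probabilities sum to $O(n)$. This proves the upper bound on $\tau(s)$. For the lower bound take $i=\lfloor s-2b\rfloor$. By (G3), the sum of $\rho^t$ over $\tau(i)<t\le\tau(s)$ is at least one, while each term is at most $e^{-Y(s)+Cb}$. ∎

In the remaining proofs, $L:=\log T$ and $n_\pm:=L/\nu\pm L^{0.6}$.

### B. Proof of Theorem 1

Consider $\mathrm{WTS}_M$ with $1\le M\le\infty$. We start from $\mathbb E\{N(T)\}=\int_0^\infty\mathbb P\{\tau(n)\le T\}dn$. By Lemma 2(a),(d), we have $\mathbb P\{\tau(n)\le T\}\le\delta(n)$ for $n\ge n_+$, and $\mathbb P\{\tau(n_-)>T\}\le\delta(n_-)$. Since $\tau$ is nondecreasing, (6) implies
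$$\mathbb E\{N(T)\}=n_-+\int_{n_-}^{n_+}\mathbb P\{\log\tau(n)\le L\}\,dn+o(1).\tag{9}$$

*1) The allocation time:* For finite $M$, let $\lambda$ be the measure with mass $E_i/M$ at $i/M$, and put $[n]:=\lfloor Mn\rfloor/M$. For $M=\infty$, let $\lambda$ be Lebesgue measure and $[n]:=n$. In both cases $\tau(n)=\tau([n])$.

Let $\ell:=\lceil L^{0.3}\rceil$. We claim that, uniformly on $\mathcal G_n$ for $n=[n]\in[n_--1,n_+]$,
$$\tau(n)=(1+o(1))\int_{[n-\ell,n]}e^{Y}d\lambda.\tag{10}$$
Note that $\tau(n)$ counts the experiments that begin with $N\le n$. In those after $t_0$, Lemma 2 gives $\rho^t\le e^{-cb}$.

If $M=\infty$, each such experiment moves $N$ from $s$ to $s+\rho^t$. By (G2) and Lemma 2(c), the integral of $e^Y$ over this step is $1+o(1)$.

If $M<\infty$, the hazard added in one such experiment is $(1+o(1))Me^{-Y(s)}=o(n^{-4})$. By (G4), none of them contains two wins of arm $k$. The number that begin with $N=i/M$ is therefore $(1+o(1))E_ie^{Y(i/M)}/M$, except at the initial level $N(t_0)$, where this is an upper bound.

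Finally, the first $t_0$ experiments and the levels below $n-\ell$ contribute at most $t_0+Cn^2e^{Y(n)-\nu\ell/2+Cb}$, by Lemma 2(a). This is $o(\tau(n))$ by Lemma 2(d), which proves (10).

By (10) and Lemma 2(a), on $\mathcal G_n$,
$$\log\tau(n)=Y(n-\ell)+\eta+o(1),\qquad \eta:=\log\int_{[n-\ell,n]}e^{Z(s)-Z(n-\ell)}\lambda(ds).$$
The variable $\eta$ is independent of $W_k(n-\ell)$, and its law does not depend on $n$. It satisfies $\mathbb E|\eta|^p=O(\ell^p)$ for every $p\ge1$. Reversing time and using monotone convergence, we obtain
$$\mathbb E\{\eta\}=\nu\ell+\mathbb E\{\log A_M\}+o(1).\tag{11}$$

*2) Inversion:* Let $\xi_1,\xi_2\sim\mathcal N(0,\kappa/2)$ and $\eta$ be independent. Up to a deterministic $o(1)$, the variable $Y(n-\ell)$ has the law of
$$\big(\sqrt{\nu(n-\ell)}-\xi_1\big)^2-\frac\Delta r\xi_2^2+\frac12\log L+c_0.$$
Set
$$y:=L-\tfrac12\log L-c_0+\frac\Delta r\xi_2^2-\eta+\epsilon,\qquad x:=\ell+\frac{(\sqrt{y^+}+\xi_1)^2}\nu .$$
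For suitable deterministic $\epsilon=\pm o(1)$, the integrand in (9) is bounded above and below, up to $\delta(n_--1)$, by
$$\mathbb P\big\{(\sqrt{\nu([n]-\ell)}-\xi_1)^2\le y\big\}.$$

Outside an event whose probability decays faster than any power of $L$, we have $|\xi_1|,|\xi_2|\le L^{0.05}$ and $|\eta|\le L^{0.4}$. There the last inequality is equivalent to $[n]\le x$, and $x\in[n_-+1,n_+-1]$. Thus, up to $o(1)$, (9) lies between the two values of $\mathbb E\{x\}$ if $M=\infty$, and between those of $\mathbb E\{[x]\}+1/M$ otherwise.

As $y\to\infty$, the density of $\xi_1+\xi_1^2/(2\sqrt y)$ converges to that of $\xi_1$. By Scheffé's lemma, the conditional law of $Mx$ given $y$ is then close in total variation to a Gaussian law of diverging variance. Its fractional part is therefore asymptotically uniform, and $\mathbb E\{x-[x]\}\to1/(2M)$.

Since $\xi_1$ is centred and independent of $y$, we have $\nu\mathbb E\{x\}=\nu\ell+\mathbb E\{y\}+\kappa/2+o(1)$. With (11), this gives
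$$\nu\,\mathbb E\{N(T)\}=L-\tfrac12\log L-c_0+\frac{\kappa\beta}{2r}-\mathbb E\{\log A_M\}+\frac\nu{2M}+o(1).\tag{12}$$

*3) Comparison:* By a change of time, $MA_M$ and $MA_\infty$ at parameter $\nu$ have the laws of $A_1$ and $A_\infty$ at parameter $\nu/M$. Subtracting the case $M=\infty$ of (12) gives the stated limit.

To prove positivity, let $U$ be an independent uniform variable on $[0,1]$, and put $\tilde A:=\sum_iE_ie^{-Z(i+U)}$. Then $\mathbb E\{\log\tilde A\}=\mathbb E\{\log A_1\}-\nu/2$ and $\mathbb E\{\tilde A\mid Z\}=A_\infty$. The strict form of Jensen's inequality gives $S_\kappa(\nu)>0$. ∎

### C. Proof of Theorem 2

Let $\kappa=1$ and $F(\nu):=\mathbb E\{\log A_1\}-\mathbb E\{\log A_\infty\}$. By (3), the main claim is that $0<F(\nu)<\nu/6$.

*1) A variational formula:* Put
$$\phi(y):=\mathbb E\{e^{-y\nu A_1}\},\qquad\psi:=1-\phi,\qquad f(y):=y\phi(y).$$
Define $\phi_0,\psi_0,f_0$ in the same way from $A_\infty$. By Dufresne's identity, $\phi_0(y)=\mathbb E\{e^{-y/E_0}\}$.

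We work in the real Hilbert space $\mathcal H=L^2((0,\infty),dy/y^2)$. It contains $\psi$ and $\psi_0$, which are bounded by $\min(1,Cy^{3/4})$. The Mellin transform $\hat u(s)=\int_0^\infty u(y)y^{s-1}dy$, on the line $s=-\frac12+\mathrm i\omega$, is an isometry from $\mathcal H$ into $L^2(d\omega/2\pi)$. We identify multipliers with the operators they define, and set
$$\Lambda:=-s(s+1)=\tfrac14+\omega^2 .$$

Direct integration gives $\hat\psi_0=-\Gamma(s)\Gamma(s+1)$ and $\hat f_0=\Gamma(s+1)\Gamma(s+2)$. Hence $\psi_0=\Lambda^{-1}f_0$.

Splitting off the first term of $A_1$ gives $(1+\nu y)\phi(y)=\mathbb E\{\phi(ye^{-Z(1)})\}$. As $\mathbb E\{e^{sZ(1)}\}=e^{-\nu\Lambda}$, this says that $\nu f=(1-e^{-\nu\Lambda})\psi$. Thus $f\in\mathcal H$ and
$$\psi=(\Lambda^{-1}+B)f,\qquad B:=\frac{\nu}{1-e^{-\nu\Lambda}}-\frac1\Lambda .$$
The inequalities $0<\coth u-1/u<\min(1,u/3)$ give
$$\frac\nu2\le B\le\min\Big(\nu,\ \frac\nu2+\frac{\nu^2\Lambda}{12}\Big).\tag{13}$$

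By Frullani's integral and the identity $\phi_0-\phi=\phi_0\psi-\phi\psi_0$,
$$F=\int_0^\infty(\phi_0-\phi)\frac{dy}y=\langle f_0,\psi\rangle-\langle f,\psi_0\rangle=\langle f_0,Bf\rangle .$$
On $\mathcal D:=\{u\in\mathcal H:u/y\in\mathcal H\}$, define the positive symmetric operator $Qu:=u/y+\Lambda^{-1}u$. The function $v:=f_0-f$ satisfies $v/y=\psi-\psi_0=Bf-\Lambda^{-1}v$. Hence $v\in\mathcal D$ and $Qv=B(f_0-v)$. This is the stationarity condition for the convex functional
$$J(u):=\langle f_0-u,B(f_0-u)\rangle+\langle u,Qu\rangle .$$
Since $J(v)=\langle f+v,Bf\rangle=F$, we obtain
$$F(\nu)=J(v)=\min_{u\in\mathcal D}J(u).\tag{14}$$
In particular $F\ge\frac\nu2\|f\|^2>0$, which proves $S_1<1/2$.

*2) A test function:* Let $g:=(2y^2\phi_0+y^3\phi_0')/3$, which lies in $\mathcal D$. Then
$$\hat g(s)=-\tfrac s3\,\Gamma(s+2)\Gamma(s+3)=\tfrac{s+2}3\,\Lambda\hat f_0(s),\qquad\hat g(s-1)=\tfrac{1-s}3\,\hat f_0(s).$$
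It follows that $Qg=f_0$.

We have $|\hat f_0|^2/(2\pi)=\Lambda\cdot\frac\pi2\operatorname{sech}^2(\pi\omega)$. Under the density $\frac\pi2\operatorname{sech}^2(\pi\omega)$, the mean of $s^n$ is the $n$-th Bernoulli number [14, Eq. 24.7.11]. The means of $\Lambda,\dots,\Lambda^5$ are therefore
$$\tfrac13,\quad\tfrac2{15},\quad\tfrac8{105},\quad\tfrac8{105},\quad\tfrac{32}{231}.$$
Using $\operatorname{Re}(s+2)=3/2$ and $|s+2|^2=\Lambda+2$, we find
$$\|f_0\|^2=\tfrac13,\qquad\langle f_0,g\rangle=\tfrac1{15},\qquad\|g\|^2=\tfrac8{315},$$
$$\langle f_0,\Lambda f_0\rangle=\tfrac2{15},\qquad\langle f_0,\Lambda g\rangle=\tfrac4{105},\qquad\langle g,\Lambda g\rangle=\tfrac{16}{495}.$$
By (13) and (14), for every real $t$,
$$F\le J(tg)\le\frac\nu6+\frac{\nu^2}{90}-\frac{t\nu}{15}\Big(1+\frac{2\nu}{21}\Big)+\frac{t^2}{15}\Big(1+\frac{4\nu}{21}+\frac{4\nu^2}{99}\Big).$$
The minimum over $t$ is below $\nu/6$ exactly when
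$$1+\frac{4\nu}{21}-\frac{260\,\nu^2}{4851}>0 .$$
The left side is concave, and is positive at $0$ and at $6$. Thus $F<\nu/6$ for $0<\nu\le6$.

*3) Large $\nu$:* Since $\mathbb E\{\log E_0\}=-\gamma$,
$$F=\log\nu-2\gamma+\mathbb E\{\log(A_1/E_0)\}.$$
For $u>0$ we have $\mathbb E\{\log(1+uE_1/E_0)\}=u\log u/(u-1)\le\sqrt u$. By subadditivity of $u\mapsto\log(1+u)$,
$$0\le\mathbb E\{\log(A_1/E_0)\}\le\sum_{i\ge1}\mathbb E\{e^{-Z(i)/2}\}=\frac1{e^{\nu/4}-1}.$$
This proves the second part of (4). For $\nu\ge6$, the inequality $\log\nu\le\log6+\nu/6-1$ gives
$$F-\frac\nu6\le\log6-1-2\gamma+\frac1{e^{3/2}-1}<0.792-1.154+0.288<0 .$$
Hence $S_1>1/3$ for all $\nu$.

*4) Small $\nu$ and monotonicity:* Put $q:=\langle v,Qv\rangle$. By the Cauchy–Schwarz inequality, $\langle f_0,v\rangle=\langle Qg,v\rangle\le\sqrt{q/15}$. Therefore
$$F\ge\frac\nu2\|f_0-v\|^2+q\ge\frac\nu6-\nu\sqrt{q/15}+q\ge\frac\nu6-\frac{\nu^2}{60},$$
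which is the first part of (4).

Finally, $\frac\nu2\|f\|^2\le F<\nu/6$ gives $\|f\|^2<1/3$. Also $\partial B/\partial\nu\le1$, because $u/(1-e^{-u})-u$ is decreasing. Using $v$ as a test function in (14) at $\nu'>\nu$, we get $F(\nu')\le F(\nu)+(\nu'-\nu)/3$. So $\nu S_1(\nu)=\nu/2-F(\nu)$ is strictly increasing. ∎

### D. Proof of Theorem 3

*1) A potential function:* The process $xe^{-Z(u)}$ has generator
$$\mathcal Lf=\nu\big[(\kappa-1)xf'+\kappa x^2f''\big].$$
For $y>0$, define
$$\varphi(y):=\int_0^{R}(u/R)^{1/\kappa-1}e^{u-R}du,\qquad R:=\frac1{\kappa\nu y}.$$
Then $0<\varphi\le\min(1,R)$ and $1-\varphi(y)=O(y)$. Differentiation gives
$$\nu\big[(\kappa-1)y\varphi+\kappa y^2\varphi'\big]=\varphi-1.\tag{15}$$
Set
$$V(x):=\int_0^\infty\frac{\varphi(y)}{x+y}dy=\int_0^\infty\frac{\varphi(xu)}{1+u}du,\qquad\Phi(x):=\int_0^xV(y)\,dy .$$
The bounds on $\varphi$ imply $(1+x)V(x)=O(1+|\log x|)$ and $\Phi(x)=O(1+\log^2x)$. Differentiating the second integral for $V$, and using (15) and Frullani's integral, we obtain
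$$V(x)+\mathcal L\Phi(x)=\int_0^\infty\Big(\varphi(xu)-\frac1{1+u}\Big)\frac{du}u=c_1-\log x,\tag{16}$$
where $c_1$ depends only on $\kappa$ and $\nu$.

The first integral for $V$ shows that $-xV'$ and $x^2V''$ lie in $[0,1]$. Hence $0\le\mathcal LV\le\nu$, and Dynkin's formula gives
$$V(x)\le\mathbb E\{V(xe^{-Z(u)})\}\le V(x)+\nu u.\tag{17}$$

*2) Averages over a block:* Let $\alpha(s):=\log\tau(s)-Y(s)$ when this has modulus at most $s^{1/8}$, and $\alpha(s):=0$ otherwise. With $w:=n^{0.3}$, we claim that
$$c_1-\frac\nu2-o(1)\le\frac1w\int_{n-w}^n\mathbb E\{\alpha(s)\}ds\le c_1+o(1)\tag{18}$$
as $n\to\infty$, and that the middle term tends to $c_1$ under WTS.

Let $t_1:=\tau(n-w)+1$. For $t\ge t_1$, define the $\mathcal F_t$-measurable quantities
$$Z_t:=Z(N(t-1)),\qquad\zeta_t:=\rho^{t_1}e^{Z_{t_1}-Z_t},\qquad x_t:=t\zeta_t .$$
Let $t_2$ be the first $t\ge t_1$ at which one of the conditions
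$$N(t-1)\le n,\qquad|\zeta_t/\rho^t-1|\le n^{-1/5},\qquad|\log x_t|\le n^{1/8},\qquad\rho^t\le1/n$$
fails. The sums below run over $t_1\le t<t_2$, and are empty if $t_1=\infty$. We have $\sum p^t\le w+1$, so $\mathbb E\sum\rho^t\le w+1$. Since $t\rho^t$ is bounded below in this range, the sums have finitely many terms almost surely.

Write
$$\Phi(t\zeta_{t+1})-\Phi((t-1)\zeta_t)=\big[\Phi(x_t)-\Phi(x_t-\zeta_t)\big]+\big[\Phi(x_te^{Z_t-Z_{t+1}})-\Phi(x_t)\big].\tag{19}$$
The first bracket equals $\zeta_t(V(x_t)+O(1/t))$. By the conditions defining $t_2$, this is $\rho^t(V(x_t)+o(1))$, uniformly. By Dynkin's formula, (16) and (17), the second bracket has conditional mean, given $\mathcal F_t$ and $p^t$, equal to
$$c_1p^t-\mathbb E\{\Xi_t\mid\mathcal F_t,p^t\}-p^tV(x_t)-\tfrac\nu2\vartheta_t\,(p^t)^2 .$$
Here $\vartheta_t\in[0,1]$ and
$$\Xi_t:=\int_{N(t-1)}^{N(t)}\big(\log x_t+Z_t-Z(s)\big)ds .$$
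By (2), the terms $\rho^tV(x_t)$ and $p^tV(x_t)$ cancel in expectation.

Let $\Omega$ be the largest oscillation of $Z$ over unit intervals in $[0,n+1]$, so that $\mathbb E\{\Omega^2\}=O(\log n)$. The left side of (19) telescopes, and its partial sums are bounded by $C(n^{1/4}+\Omega^2)$, which has mean $o(w)$. Also $\sum|\Xi_t|\le(w+1)(n^{1/8}+\Omega)$. Summing (19) and using dominated convergence, we get
$$\mathbb E\sum\Xi_t=c_1\,\mathbb E\sum p^t-\frac\nu2\,\mathbb E\sum\vartheta_t\,(p^t)^2+o(w).\tag{20}$$

On $\mathcal G_n$, Lemma 2 shows that $t_2=\tau(n)+1$. Indeed, for $t_1\le t\le\tau(n)$ and $s=N(t-1)$, parts (a) and (c) give $\zeta_t/\rho^t=1+O(n^{-1/4})$ and $\rho^t\le e^{-cn}$. Part (d) and $\tau(s-1)<t\le\tau(s)$ give $\log x_t=O(b)$.

On the same event, the integrand of $\Xi_t$ is $\log\tau(s)-Y(s)+o(1)$. Hence
$$\sum p^t=w+O(1),\qquad\sum\Xi_t=\int_{n-w}^n\alpha(s)ds+o(w).$$
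The event $\mathcal G_n^c$ contributes $o(w)$ to the expectations, by (6) and the Cauchy–Schwarz inequality. Now (18) follows from (20) and $(p^t)^2\le p^t$. Under WTS we have $p^t=\rho^t\le1/n$, so the quadratic term is $o(w)$. This proves the claim.

*3) Averaging over the horizon:* By Fubini's theorem,
$$L\,\bar N_k^\pi(T)=\int_0^\infty\mathbb E\{(L-\log\tau(s))^+\}ds .$$
Let $s_0:=L^{1/3}$. By Lemma 2 and (6), the integral over $[0,s_0]$ differs from $Ls_0$ by at most $s_0(Cs_0+L\delta(s_0))=o(L)$.

For $s\ge s_0$, consider
$$(L-\log\tau(s))^+-(L-Y(s)^+)^++\alpha(s)\mathbf 1_{s\le L/\nu}.$$
On $\mathcal G_s$, this vanishes for $s\notin[n_-,n_+]$ and is $O(L^{1/8})$ otherwise. On $\mathcal G_s^c$ it is $O(L)$. Since $\int_{s_0}^\infty\delta(s)ds\to0$, we conclude that
$$L\,\bar N_k^\pi(T)=Ls_0+\int_{s_0}^\infty\mathbb E\{(L-Y(s)^+)^+\}ds-\int_{s_0}^{L/\nu}\mathbb E\{\alpha(s)\}ds+o(L).$$

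The first two terms do not depend on $\pi$. Divide $[s_0,L/\nu]$ into blocks $[n-n^{0.3},n]$, leaving one remainder near $s_0$ that contributes $o(L)$. By (18), the last integral lies between $c_1L/\nu-L/2-o(L)$ and $c_1L/\nu+o(L)$. Under WTS it equals $c_1L/\nu+o(L)$. Subtracting and dividing by $L$ completes the proof. ∎
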